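\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\emb}{\preceq}
\newcommand{\nemb}{\npreceq}
\newcommand{\size}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{One Truthful Remark Can Make User-Feedback Dialogues on Hypothesis Graphs Superexponentially Long}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the user-feedback dialogues of Motoura, Hoshino, Hosomi and Sadamasa, an abductive reasoner presents hypothesis graphs and a user says which of their parts occur in a target graph. Everything the reasoner presents must satisfy all earlier feedback. This article asks whether additional true feedback can make such a dialogue longer, even for an optimal reasoner. We consider the simple protocol over a fixed alphabet, with one target of size at most $s$. In each turn the user gives a verdict on a candidate chosen by the reasoner, and may add remarks. We prove:
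(i) polynomially many turns suffice if the user makes no remark, and also if the user makes every permitted remark;
(ii) if some first-order predicate of arity at least three is satisfiable together with the observations, then a single true remark in the whole dialogue can force $2^{\Omega(s\log s)}$ turns, whatever the reasoner does.
The lower bound is unconditional, holds with constant probability against randomised reasoners, and matches exhaustive search up to the constant in the exponent. A polynomial bound returns if positive remarks have bounded size or do not bind the reasoner.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\emph{Weighted abduction} \cite{hobbs} explains observations by hypotheses, which in applications take the form of hypergraphs of first-order literals. The explanation that a reasoner prefers need not be the one its user wants. Motoura et al.\ \cite{motoura} therefore introduce \emph{user-feedback dialogues}. The reasoner presents some \emph{hypothesis graphs}, the user marks subgraphs of them as occurring or not occurring in a target, and the reasoner presents new graphs that satisfy all the feedback received. They prove that, under suitable conditions, a dialogue halts and reaches the target. They leave the number of turns to future experiments.

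Their protocols let the user decide how much to say. One would expect that a truthful user who says more can only help a good reasoner. However, feedback has two effects: it informs the reasoner, and it restricts what the reasoner may present.

\begin{example}\label{ex:small}
An analyst has in mind the attack
\[
\{\mathtt{Execution(t)},\ \mathtt{FileCopy(t)},\ \mathtt{FileCopy(t')},\ \mathtt{Exfiltration(t')}\},
\]
where $\mathtt t$ and $\mathtt{t'}$ are variables for times. The analyst has confirmed the part $X=\{\mathtt{Execution(t)},\mathtt{FileCopy(t)}\}$, and the reasoner now tries $X\cup\{\mathtt{Exfiltration(t)}\}$. If the answer is just `no', the reasoner can try the other ways of adding one literal to $X$. Suppose that the answer is `no, but a file copy and an exfiltration did happen at the same time'. This is true, and it is new information. Yet no graph obtained by adding one literal to $X$ now satisfies the feedback. The reasoner has to guess two literals at once.\hfill$\dashv$
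\end{example}

We ask how much such a remark can cost. A reasoner controls what it shows, and the user can only comment on what is shown, so a cautious reasoner might hope to avoid expensive remarks altogether. We show that in general it cannot.

\paragraph{Contributions of This Article}
We work with the protocol $\mathbf{Simple}$ of \cite{motoura}, over a fixed alphabet and towards a single target with at most $s$ literals and edges. We assume that in each turn the user gives a \emph{verdict}, that is, feedback on one whole candidate chosen by the reasoner. Any other feedback is a \emph{remark}.
\begin{enumerate}
\item One reasoner finishes in polynomially many turns if there is no positive remark, or if positive remarks have bounded size. It always finishes in $2^{O(s\log s)}$ turns.
\item Our main result assumes that some first-order predicate of arity at least three is satisfiable together with the observations. Then every reasoner needs $2^{\Omega(s\log s)}$ turns against some user who makes \emph{at most one remark in the entire dialogue}. The reasoner may know $s$ and have unlimited computing power. If it is randomised, the bound holds with constant probability.
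\item The loss disappears if the user makes every permitted remark. It also disappears, for all users, if candidates need not contain the graphs in positive remarks.
\end{enumerate}
Thus the optimal worst-case length is not monotone in the amount of true feedback, in either direction. Table~\ref{tab} collects the results. Ternary predicates already occur in the cybersecurity example of \cite{motoura}. Our lower bound is asymptotic, and we make no attempt to obtain reasonable constants.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{lll}
\toprule
Remarks added to the verdicts & Optimal worst-case length & Result\\
\midrule
None, or only negative ones & $O(s^{r+1})$ & Corollary \ref{cor:upper}\\
Positive ones of bounded size & polynomial & Corollary \ref{cor:upper}\\
At most one & $2^{\Theta(s\log s)}$ & Corollary \ref{cor:upper}, Theorem \ref{thm:lower}\\
Arbitrary & $2^{\Theta(s\log s)}$ & Corollary \ref{cor:upper}, Theorem \ref{thm:lower}\\
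All that are permitted & $O(s^{r+1})$ & Proposition \ref{prop:ablation}\\
Arbitrary, positive ones not binding & $O(s^{r+1})$ & Proposition \ref{prop:ablation}\\
\bottomrule
\end{tabular}
\caption{Lengths of simple dialogues towards a target of size at most $s$. Here $r\ge2$ bounds the arities in the alphabet. The lower bounds assume a first-order predicate of arity at least three that is satisfiable together with the observations.}
\label{tab}
\end{table}

\paragraph{Organisation}
Section~\ref{sec:related} discusses related work, and Section~\ref{sec:defs} fixes the definitions. Section~\ref{sec:length} proves the upper bound and the lower bound, and then examines which conditions the lower bound depends on.

\section{Related Work}\label{sec:related}
The halting theorems of \cite{motoura} count the properties on which feedback can be given. They do not compare strategies of the reasoner or of the user. We know of no earlier bound on the optimal length of these dialogues.

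A verdict is a query in the sense of exact learning \cite{angluin}. Approaching a target through the immediate neighbours of the current hypothesis is a standard method. For instance, ten Cate and Dalmau \cite{tencate} use it to learn conjunctive queries in the homomorphism order. Our upper bounds are elementary instances of this method. For a learner with equivalence queries, having to respect extra true labels costs nothing, because it can refute by itself any hypothesis that contradicts them. That argument fails for the dialogues of \cite{motoura}. A graph that violates positive feedback is not the target, but the reasoner may still need to know whether it is a \emph{part} of the target.

The closest earlier result that we know is due to Wiehagen and Zeugmann \cite{wz}. They exhibit a learning problem for which consistency with the data is an obstacle to learning in polynomial time. Their obstacle is computational, whereas ours concerns the number of turns and needs no complexity assumption. Apparently helpful changes can also do harm in semirandom models \cite{mpw}, and correctly labelled extra examples can make known optimal learners suboptimal \cite{lps}. There the harm comes from disturbing a distribution of inputs. Here it comes from a rule of the protocol, and the reasoner knows exactly which feedback is the extra one.

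Our proof adapts three known ideas. These are the robust asymmetry of random graphs \cite{er,ksv}, the extraction of a core from a sparse random graph by repeated deletion \cite{ak}, and the union bound over compressed histories used in sample compression \cite{lw}. We prove the versions that we need. The main new step is the construction of the remark in Lemma~\ref{lem:trap}.

\section{Hypothesis Graphs and Dialogues}\label{sec:defs}
In this section, we recall the notions of \cite{motoura} that we use, and then define verdicts and remarks.

\subsection{Hypothesis Graphs}
Fix an alphabet with finitely many sorts, constants, first-order predicates and second-order predicates. It has no function symbols and has infinitely many variables of each sort. Let $r\ge2$ bound all arities.

\begin{definition}[Formula Graphs]
A \emph{formula graph}, or \emph{graph} for short, is a finite set of first-order literals together with, for each second-order predicate, a set of tuples of these literals of the appropriate length. The tuples are its \emph{hyperedges}. The \emph{size} $\size X$ of a graph $X$ is its total number of literals and hyperedges.

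We write $X\emb Y$, and say that $X$ \emph{embeds into} $Y$, if an injective sort-preserving renaming of variables takes the literals and hyperedges of $X$ to literals and hyperedges of $Y$. An \emph{extension} of $X$ is a graph obtained by adding one literal or one hyperedge to $X$.\hfill$\dashv$
\end{definition}

We count and compare graphs up to isomorphism. If $X\emb Y$ and the two are not isomorphic, then some extension of $X$ embeds into $Y$: add a missing literal if there is one, and a missing hyperedge otherwise. A graph of size at most $s$, where $s\ge2$, has at most $rs$ variables. It therefore has at most $q(s)$ extensions, for some $q(s)\ge2$ with $q(s)=O(s^r)$.

Fix also a set $O$ of sentences, the \emph{observations}, and a class $\mathscr C$ of structures. A graph is a \emph{hypothesis graph} if some structure in $\mathscr C$ satisfies both $O$ and the existential closure of the conjunction of its literals and hyperedges. A graph that embeds into a hypothesis graph is again a hypothesis graph.

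\subsection{Verdicts and Remarks}
Let $G_t$ be a hypothesis graph, the \emph{target}. A \emph{feedback} (FB) is a pair $(H,pos)$ with $H\emb G_t$, or a pair $(H,neg)$ with $H\nemb G_t$. Here $H$ is given up to isomorphism, and the FB \emph{points out} $H$. A hypothesis graph $Y$ is \emph{admissible} at a given moment if $H\emb Y$ for every earlier FB $(H,pos)$ and $H\nemb Y$ for every earlier FB $(H,neg)$. The target is always admissible.

\begin{definition}[Simple Dialogues \cite{motoura}]
While there are at least two admissible graphs, a \emph{turn} proceeds as follows.
\begin{enumerate}
\item The reasoner presents two or more pairwise non-isomorphic admissible graphs.
\item The user answers with a non-empty set of FBs. Each concerns a graph that embeds into a presented graph and has not been pointed out before.
\end{enumerate}
When the target is the only admissible graph, the reasoner presents it in a final turn and the dialogue ends. The \emph{length} of the dialogue is the number of answers, possibly infinite.\hfill$\dashv$
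\end{definition}

The other protocol of \cite{motoura}, $\mathbf{Basic}$, continues until every subgraph of the target has been pointed out. We use $\mathbf{Simple}$ because it stops as soon as the target is determined.

An admissible graph that has been pointed out has received positive feedback, so it embeds into every admissible graph. Hence at most one presented graph has been pointed out, and the following definition makes sense.

\begin{definition}[Verdicts and Remarks]
In each non-final turn, the reasoner designates as its \emph{proposal} a presented graph that has not been pointed out. The FB on the proposal is the \emph{verdict}. The proposal is \emph{accepted} if the verdict is positive, and \emph{rejected} otherwise. Every other FB is a \emph{remark}. We also call the graph presented in the final turn a proposal.\hfill$\dashv$
\end{definition}

\noindent\emph{Throughout this article, every answer of the user contains the verdict.} A \emph{deterministic reasoner} chooses a legal presentation and proposal as a function of the earlier answers. This function need not be computable. A \emph{randomised reasoner} is a probability distribution over deterministic ones. The \emph{current graph} is the last accepted proposal, or the empty graph if there is none.

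\begin{lemma}\label{lem:current}
Let $X$ be the current graph at the start of a turn. An earlier proposal was accepted if and only if it embeds into $X$.
\end{lemma}
\begin{proof}
If some proposal was accepted, then $X$ was admissible when it was proposed, so all accepted proposals embed into $X$. Conversely, $X\emb G_t$, so a proposal that embeds into $X$ was accepted.
\end{proof}

\section{The Length of User-Feedback Dialogues}\label{sec:length}

\subsection{A Generic Upper Bound}
The \emph{smallest-first reasoner} proposes a smallest admissible graph that has not been pointed out. It presents this graph together with any other admissible graph.

\begin{theorem}\label{thm:upper}
Let $\size{G_t}\le s$ with $s\ge 2$, and let $w$ be the total size of the graphs in positive remarks. A dialogue with the smallest-first reasoner has length at most $2(s+1)\,q(s)^{\min(w,s)+1}$.
\end{theorem}
\begin{proof}
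Consider a non-final turn with current graph $X$. Let $Z$ be the union, inside $G_t$, of a copy of $X$ and a copy of the graph in each positive remark made so far. Then $Z$ is admissible and $\size Z\le\min(\size X+w,s)$.

We claim that the proposal has size at most $\size Z+1$. This is clear if $Z$ has not been pointed out. Otherwise $Z$ embeds into a different admissible graph $Y$, and so does an extension $Z'$ of $Z$. Since $Z\emb Z'\emb Y$, the graph $Z'$ is admissible. It has not been pointed out, since $Z'\nemb Z$. This proves the claim.

Hence the proposal has size at most $s+1$ and arises from $X$ by at most $j=\min(w,s)+1$ successive extensions. There are at most $2q(s)^j$ such graphs, and none is proposed in two non-final turns. Finally, $X$ takes at most $s+1$ values.
\end{proof}

\begin{corollary}\label{cor:upper}
The smallest-first reasoner finishes within
\begin{enumerate}
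\item $O(s^{r+1})$ turns if there is no positive remark;
\item a number of turns polynomial in $s$ if all positive remarks have size at most a fixed $k$, the degree depending on $k$;
\item $2^{O(s\log s)}$ turns in every case.
\end{enumerate}
\end{corollary}
\begin{proof}
The first and third statements are immediate. For the second, there are finitely many graphs of size at most $k$ and none is pointed out twice, so $w$ is bounded.
\end{proof}

\subsection{Random Targets}\label{sec:targets}
In Sections \ref{sec:targets}--\ref{sec:lower}, we assume the following.
\begin{quote}
(T) There is a first-order predicate $\mathtt p$ of arity at least three that is non-empty in some structure in $\mathscr C$ satisfying $O$.
\end{quote}

We read $\mathtt p(h,u,v)$ as an edge of colour $h$ between $u$ and $v$, and take a random properly coloured regular graph as the target. A reasoner that finishes quickly has to discover it in small steps (Section~\ref{sec:guess}). When most of it is known, the user rejects a proposal because of one edge $e$, and confirms a part $H$ that contains $e$. Colours are variables, so $H$ can still fit into the target, but only by exchanging two colours. After the exchange, linearly many paths of $H$ land on paths that the reasoner has not discovered (Section~\ref{sec:trap}). The next correct proposal must get all their endpoints right at once.

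Put
\[
\lambda=10^4,\qquad d=\lambda^3,\qquad \eps=d^{-5},
\]
and let $n$ be sufficiently large. Take disjoint sets $D,L,R$ of variables, of the sorts of the first three arguments of $\mathtt p$, with $|D|=d$ and $|L|=|R|=n$. The elements of $D$ are \emph{colours}, and those of $L\cup R$ are \emph{vertices}. An \emph{edge} is a triple $(h,u,v)\in D\times L\times R$, with colour $h$ and ends $u,v$. We identify it with the literal $\mathtt p(h,u,v,\bar z)$, where $\bar z$ is a fixed, possibly empty, tuple of further distinct variables. A set of edges is thus a formula graph without hyperedges.

\begin{definition}[Systems]
A \emph{full system} is a set of edges in which every vertex lies on exactly one edge of each colour. A \emph{partial system} is a subset of a full system. A \emph{relabelling} is a permutation of $D\cup L\cup R$ that preserves each of $D$, $L$ and $R$.\hfill$\dashv$
\end{definition}

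Each variable is used in only one argument position. This has two consequences. First, every partial system is a hypothesis graph by (T), as all its literals can be sent to one true tuple of $\mathtt p$. Second, partial systems satisfy $X\emb Y$ if and only if $\pi(X)\subseteq Y$ for some relabelling $\pi$.

A \emph{random full system} $G$ consists of $d$ independent uniform perfect matchings between $L$ and $R$. Since $n!/(n-j)!\ge(n!)^{j/n}\ge(n/3)^j$ for $0\le j\le n$, every set $Z$ of edges satisfies
\begin{equation}\label{eq:prob}
\Pr[Z\subseteq G]\le(3/n)^{|Z|}.
\end{equation}

\begin{definition}[Good Systems]
A full system $G$ is \emph{good} if:
\begin{enumerate}
\item[(G1)] every set $S$ of at most $100n/d$ vertices spans at most $\lambda|S|$ edges;
\item[(G2)] for every relabelling $\pi$, fewer than $9n$ edges $f\in G$ satisfy $\pi(f)\in G\setminus\{f\}$;
\item[(G3)] at most $n/4$ edges have the same ends as another edge.\hfill$\dashv$
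\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
A random full system is good with probability at least $3/4$.
\end{lemma}
\begin{proof}
We use \eqref{eq:prob} and $\binom Nj\le(3N/j)^j$. For $1\le t\le100n/d$, put $z=9dt/(\lambda n)<1/10$. The probability that some $t$ vertices span at least $\lambda t$ edges is at most
\[
\binom{2n}{t}\binom{dt^2}{\lambda t}\Big(\frac3n\Big)^{\lambda t}
\le\Big(\frac{6n}{t}z^\lambda\Big)^t\le(dz^{\lambda-1})^t\le100^{-t}.
\]
So (G1) fails with probability at most $1/99$.

Suppose that (G2) fails for $\pi$. The pair $\{f,\pi(f)\}$ meets $\{g,\pi(g)\}$ only if $g\in\{f,\pi(f),\pi^{-1}(f)\}$. Hence $G$ contains $3n$ disjoint pairs $\{f,\pi(f)\}$ with $f\ne\pi(f)$. The probability that this happens for some $\pi$ is at most
\[
d!\,n^{2n}\binom{dn^2}{3n}\Big(\frac3n\Big)^{6n}\le d!\Big(\frac{729d^3}{n}\Big)^n=o(1).
\]

The expected number of edges counted in (G3) is at most $d^2$. By Markov's inequality, (G3) fails with probability $o(1)$.
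\end{proof}

The next lemma says that a large part of a good system can hardly be moved.

\begin{lemma}\label{lem:pin}
Let $G$ be good, let $Z\subseteq G$ with $|G\setminus Z|\le3n$, and let $\pi$ be a relabelling with $\pi(Z)\subseteq G$. Then:
\begin{enumerate}
\item $\pi$ moves at most $24n/d$ vertices;
\item $\pi$ fixes every colour that occurs on at least $n/2$ edges of $Z$;
\item if $\pi$ fixes the colour and one end of an edge of $Z$, it fixes the other end.
\end{enumerate}
\end{lemma}
\begin{proof}
By (G2), $\pi$ moves at most $3n+9n$ edges of $G$. A moved vertex lies on $d$ moved edges, and an edge has two ends. This gives the first statement.

Consider at least $n/2$ edges of $Z$ of one colour. They form a matching, so at most $24n/d<n/4$ of them have a moved end. By (G3), one of the others is the only edge of $G$ between its ends. That edge is fixed, and so is its colour.

The third statement holds because an edge of $G$ is determined by its colour and one end.
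\end{proof}

\begin{lemma}\label{lem:core}
Let $G$ be good and let $X_0\subseteq G$ with $m=|G\setminus X_0|\le n/d$. The vertices can be partitioned into sets $B$ and $C$ such that, writing $K$ for the set of edges of $X_0$ with both ends in $C$:
\begin{enumerate}
\item $|B|\le40m/d$ and $|G\setminus K|\le41m$;
\item every vertex of $C$ lies on at least $9d/10$ edges of $K$;
\item every relabelling $\pi$ with $\pi(K)\subseteq G$ fixes all colours and all vertices of $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $B=\emptyset$. Repeatedly add to $B$ a vertex for which more than $d/10$ of its edges in $G$ are outside $X_0$ or lead to $B$. After $t\le100n/d$ additions, (G1) gives $td/10\le2m+\lambda t$, whence $t\le40m/d$. As $40m/d+1\le100n/d$, the process stops with $|B|\le40m/d$. Let $C$ be the set of remaining vertices. The second statement holds by construction, and $|G\setminus K|\le m+d|B|\le41m$.

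Since $41m\le n/2$, Lemma~\ref{lem:pin} shows that $\pi$ fixes all colours. It also shows that the set $S$ of moved vertices of $C$ has size at most $24n/d$, and that no edge of $K$ has exactly one end in $S$. Thus $S$ spans at least $9d|S|/20$ edges. By (G1), $S$ is empty.
\end{proof}

\subsection{Large Guesses Fail}\label{sec:guess}
We measure how much a partial system says about the target by its surplus of edges over vertices.

\begin{definition}[Excess]
Let $v(Z)$ be the number of vertices covered by a set $Z$ of edges. The \emph{excess} of a partial system $X$ is $\kappa(X)=\max_{Z\subseteq X}(|Z|-v(Z))$.\hfill$\dashv$
\end{definition}

The excess is invariant under isomorphism. Adding an edge that touches a covered vertex does not decrease $|Z|-v(Z)$. The maximum is therefore attained by the union of the components of $X$ that contain a cycle, where two edges with the same ends count as a cycle.

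\begin{lemma}\label{lem:deficit}
If $G$ is a full system and $X\subseteq G$, then
\[
(1-2/d)\,|G\setminus X|\le\kappa(G)-\kappa(X)\le|G\setminus X|.
\]
\end{lemma}
\begin{proof}
We have $\kappa(G)=|G|-2n$ and $\kappa(X)\ge|X|-2n$, which gives the upper bound. Let $Z\subseteq X$ attain $\kappa(X)$. A vertex not covered by $Z$ lies on $d$ edges of $G\setminus Z$, so $2n-v(Z)\le2|G\setminus Z|/d$. Hence
$\kappa(G)-\kappa(X)=|G\setminus Z|-(2n-v(Z))\ge(1-2/d)|G\setminus X|$.
\end{proof}

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item For each $j$, there are at most $2^{O(n)}n^j$ partial systems of excess $j$ up to isomorphism.
\item A partial system $Y$ embeds into a random full system with probability at most $2^{O(n)}n^{-\kappa(Y)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Traverse the components one after another by breadth-first search, numbering vertices as they are discovered. For each vertex, record its side and whether it starts a component. For each vertex and colour, record one of four cases: no edge, an edge already traversed, an edge to a new vertex, or a new edge to an already numbered vertex. There are $2^{O(n)}$ such records.

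A record determines the numbers of vertices and edges of each component. It determines the system up to isomorphism once we name the other end of each edge of the fourth kind. A component with $t$ vertices and $t+i$ edges, where $i\ge-1$, has $i+1$ such edges. This leaves at most $t^{i+1}\le2^t(2n)^{\max(i,0)}$ choices. The numbers $\max(i,0)$ sum to $j\le dn$, which proves the first statement.

For the second, let $Z\subseteq Y$ attain $\kappa(Y)$. It has at most $d!\,n^{v(Z)}$ images under relabellings. By \eqref{eq:prob}, the probability is at most $d!\,3^{dn}n^{v(Z)-|Z|}$.
\end{proof}

Put $T=\lfloor n^{\eps n/3}\rfloor$ and fix a deterministic reasoner.

\begin{definition}[Lucky Reasoners]
For a partial system $X$, let $\mathcal Y(X)$ be the set of graphs, up to isomorphism, that the reasoner proposes in some turn $t\le T+1$ of some dialogue satisfying the following conditions.
\begin{enumerate}
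\item The current graph at the start of turn $t$ is isomorphic to $X$.
\item There is at most one remark before turn $t$. If there is one, it is positive, its graph embeds into the proposal of its turn, and that proposal is isomorphic to a partial system.
\end{enumerate}
The reasoner is \emph{lucky on} a full system $G$ if there are partial systems $X$ and $Y\in\mathcal Y(X)$ with $Y\emb G$ and $\kappa(Y)\ge\kappa(X)+\eps n$.\hfill$\dashv$
\end{definition}

\begin{lemma}\label{lem:lucky}
Every deterministic reasoner is lucky on a random full system with probability at most $1/4$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:current}, $X$ determines the verdict on each proposal before turn $t$. So the dialogue up to the proposal of turn $t$ can be replayed from $X$, $t$ and the remark, if any. The remark is specified by its turn and a subset of a proposal with at most $dn$ literals. Hence $|\mathcal Y(X)|\le(T+1)^22^{dn}$.

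The sets $\mathcal Y(X)$ do not depend on the random system. By Lemma~\ref{lem:count} and a union bound, the probability in question is at most
\[
\sum_{j=0}^{dn}2^{O(n)}n^j\cdot(T+1)^22^{dn}\cdot2^{O(n)}n^{-j-\eps n}\le2^{O(n)}n^{-\eps n/3}.
\]
This bound is independent of the reasoner and tends to zero.
\end{proof}

\subsection{A Remark That Forces a Large Guess}\label{sec:trap}
In the following lemma, $X_0$ and $X_1$ are what the reasoner has discovered at the beginning and at the end of a short period late in the dialogue. They are arbitrary apart from their sizes, so the order of discovery does not matter. We write $X+e$ and $X-e$ for adding and removing an edge.

\begin{lemma}\label{lem:trap}
Let $G$ be good and let $X_0\subseteq X_1\subseteq G$. Put $m=|G\setminus X_0|$ and $W=X_1\setminus X_0$, and suppose that
\[
\frac n{2d}\le m\le\frac nd,\qquad\frac m{100\lambda}\le|W|\le\frac m{50\lambda}.
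\]
Then, for at least $\eps n$ edges $e\in W$, there is $H\subseteq X_0+e$ such that:
\begin{enumerate}
\item[(a)] $X_0+e\nemb G-e$;
\item[(b)] $H\emb G-e$;
\item[(c)] if $X_0\subseteq X\subseteq X_1$, and if $Y\emb G-e$ satisfies $X\emb Y$ and $H\emb Y$, then $\kappa(Y)\ge\kappa(X)+\eps n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $B$, $C$ and $K$ from Lemma~\ref{lem:core}. By (G1), $B$ spans at most $\lambda|B|\le m/(250\lambda)$ edges. For a colour $h$ and a vertex $v$, the \emph{$h$-edge at $v$} is the edge of $G$ of colour $h$ with end $v$. We denote its other end by $h(v)$. The map $v\mapsto h(v)$ is a bijection.

\medskip\noindent\emph{Step 1: candidates for $e$.}
At least $m/(200\lambda)$ edges of $W$ have an end in $C$. Let $a$ be the most frequent colour among them. Then there is a set $P\subseteq C$ of at least $m/(200\lambda d)$ vertices whose $a$-edges belong to $W$.

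\medskip\noindent\emph{Step 2: known paths next to unknown paths.}
Let $B'$ be the set of vertices with more than $d/2$ edges leading to $B$. By Lemma~\ref{lem:core}(2), $B'\subseteq B$. Hence $|B'|d/2\le2\lambda|B|$, and at most $4\lambda|B|$ edges touch $B'$. Let $U$ be the set of edges of $G\setminus X_1$ that do not touch $B'$. Then
\[
|U|\ge m-|W|-4\lambda|B|\ge m/2.
\]
The set $U$ covers at most $2m$ vertices, so (G1) applies and shows that it covers at least $m/(2\lambda)$ vertices. Discard those vertices $v$ for which $v\in B$, or $a(v)\in B$, or $v$ is an end of an edge of $W$. We discard at most $2|B|+2|W|\le m/(4\lambda)$ vertices, so at least $m/(4\lambda)$ remain.

For each remaining vertex $v$, there are colours $c\ne c'$ with $a\in\{c,c'\}$ such that
\begin{equation}\label{eq:first}
\text{the $c$-edge at $v$ is in $K$,\quad the $c'$-edge at $v$ is not in $X_1$,}
\end{equation}
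and $c'(v)\notin B'$. Indeed, the $a$-edge at $v$ has both ends in $C$ and is not in $W$. If it is in $X_0$, take $c=a$ and let $c'$ be the colour of an edge of $U$ at $v$. Otherwise it is not in $X_1$. Then take $c'=a$ and let $c$ be the colour of an edge of $K$ at $v$.

Put $x_v=c(v)\in C$ and $x'_v=c'(v)$. Choose a colour $b$ such that, with $y_v=b(x_v)$ and $y'_v=b(x'_v)$,
\begin{equation}\label{eq:second}
\text{the $b$-edge at $x_v$ is in $K$,}\qquad y'_v\in C,\qquad v\notin\{y_v,y'_v\}.
\end{equation}
These conditions exclude at most $d/10$, $d/2$ and $4\lambda$ colours, respectively. The last bound is (G1) for the sets $\{v,x_v\}$ and $\{v,x'_v\}$. So $b$ exists, and the last condition implies $b\notin\{c,c'\}$.

There is a set $Q\subseteq C$ of at least $m/(4\lambda d^3)$ remaining vertices that share the same triple $(c,c',b)$. Fix this triple, and define $a'$ by $\{a,a'\}=\{c,c'\}$. For $v\in Q$, the \emph{known path} is $v,x_v,y_v$, with colours $c,b$. The \emph{unknown path} is $v,x'_v,y'_v$, with colours $c',b$.

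\medskip\noindent\emph{Step 3: making the pieces disjoint.}
Give each $v\in P$ the \emph{block} $\{v,a(v),a'(v)\}$, and each $v\in Q$ the block $\{v,x_v,y_v,x'_v,y'_v\}$. Call $v$ the \emph{root} of its block. It differs from the other listed vertices. As colours act bijectively, each vertex lies in at most $8$ blocks, so each block meets at most $40$ blocks. Put
\[
k=\Big\lfloor\frac m{400\lambda d^3}\Big\rfloor\ge2\eps n.
\]
Since $|P|,|Q|\ge80k$, we can greedily select $k$ blocks of each kind, all pairwise disjoint. Let $F$ be the set of their non-root vertices, so that $|F|\le6k$.

Let $A$ be the set of edges of $K$ that do not touch $F$ and have neither colour $c$ nor colour $c'$. Apart from the $2n$ edges of these two colours, $A$ misses at most $41m+6kd\le42m\le n/2$ edges of $G$.

\medskip\noindent\emph{Step 4: the set $A$ holds most roots in place.}
Call a set $S\subseteq C\setminus F$ \emph{loose} if $|S|\le24n/d$ and no edge of $A$ has exactly one end in $S$. Each vertex of a loose set $S$ lies on at least $9d/10-2\ge d/2$ edges of $K$ with colours other than $c,c'$. All these edges lead into $S\cup F$. As $|S\cup F|\le100n/d$, (G1) gives
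\[
d|S|/4\le\lambda(|S|+6k),
\]
and so $|S|\le k/2$. The union of two loose sets thus has size at most $k\le24n/d$, and is loose. Consequently there is a loose set $M$ containing all loose sets, and $|M|\le k/2$.

Let $\pi$ be a relabelling with $\pi(A)\subseteq G$. By Lemma~\ref{lem:pin}, it fixes all colours other than $c,c'$, and the vertices of $C\setminus F$ that it moves form a loose set. Let $P'\subseteq P$ and $Q'\subseteq Q$ consist of the selected roots outside $M$. Then $|P'|,|Q'|\ge k/2\ge\eps n$, and we have shown:
\begin{equation}\label{eq:held}
\begin{gathered}
\text{if $\pi(A)\subseteq G$, then $\pi$ fixes every vertex of $P'\cup Q'$}\\
\text{and every colour other than $c,c'$.}
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 5: the remark.}
Take any $v_0\in P'$, and let $e\in W$ be the $a$-edge at $v_0$. Different choices of $v_0$ give different edges, since the selected blocks are disjoint. Let $H$ consist of $A$, the edge $e$ and the known paths of all $v\in Q'$. Then $H\subseteq K+e\subseteq X_0+e$.

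To prove (a), suppose that $\pi(X_0+e)\subseteq G$. By Lemma~\ref{lem:core}(3), $\pi$ fixes $a$ and $v_0$. Hence $\pi(e)=e$, and the image is not contained in $G-e$.

To prove (b), exchange the colours $c$ and $c'$. Send $a(v_0)$ to $a'(v_0)$, send $x_v,y_v$ to $x'_v,y'_v$ for each $v\in Q'$, and fix all other variables of $H$. The vertices listed first are exactly the vertices of $H$ in $F$. Their images are distinct vertices of $F$ on the same respective sides, so the map is injective. It fixes $A$, takes $e$ to the $a'$-edge at $v_0$, and takes known paths to unknown paths. None of the resulting edges is $e$.

To prove (c), we may assume that $Y\subseteq G-e$. Take relabellings $\psi$ and $\varphi$ with $\psi(H)\subseteq Y$ and $\varphi(X)\subseteq Y$. By \eqref{eq:held}, $\psi$ fixes $v_0$, and it either fixes or exchanges $c$ and $c'$. If it fixed them, we would have $e=\psi(e)\in Y$. So it exchanges them. As it also fixes $b$ and every $v\in Q'$, it takes the known path of each $v\in Q'$ to its unknown path. Hence $Y$ contains all these unknown paths.

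By Lemma~\ref{lem:core}(3), $\varphi$ fixes all colours and all vertices of $C$. Therefore $\varphi(X)$ and $X$ have the same edges at each vertex of $C$. In particular, $K\subseteq\varphi(X)$, and by \eqref{eq:first} the first edge of each unknown path lies outside $\varphi(X)$.

Let $Z$ be the union of the components of $\varphi(X)$ that contain a cycle, so that $|Z|-v(Z)=\kappa(X)$. Every vertex of $C$ lies on at least two edges of $K$, so $Z$ covers $C$. Add the unknown paths of the vertices $v\in Q'$ to $Z$ one at a time. They are pairwise disjoint, and by \eqref{eq:second} their ends $v,y'_v$ are already covered. If $x'_v$ is covered too, the path adds at least one edge and no vertex. Otherwise it adds two edges and one vertex. Each path thus increases $|Z|-v(Z)$ by at least one, and $\kappa(Y)\ge\kappa(X)+|Q'|\ge\kappa(X)+\eps n$.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}
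We now combine the results of the two previous sections.

\begin{theorem}\label{thm:lower}
Assume \textup{(T)}. There is a constant $\gamma>0$ such that the following holds for all sufficiently large $s$. For every randomised reasoner, there are a target of size at most $s$ and a deterministic user such that:
\begin{enumerate}
\item the user gives the verdict in each turn and makes at most one remark, which is a positive FB on a subgraph of the proposal rejected in that turn;
\item with probability at least $\gamma$, the dialogue has length greater than $2^{\gamma s\log s}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $n=\lfloor s/d\rfloor$, so that full systems have size at most $s$ and $T=2^{\Omega(s\log s)}$. For a full system $G$ and an edge $e\in G$, we define two users. Neither depends on the reasoner.

The user $\mathsf U_G$ has target $G$ and gives only verdicts. The user $\mathsf U_{G,e}$ has target $G-e$ and gives only verdicts, except in the first turn whose proposal embeds into $G$ but not into $G-e$. Let $X$ be the current graph in that turn. The user looks for a subgraph $H$ of the proposal such that $(H,pos)$ is a permitted FB and
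\begin{equation}\label{eq:remark}
X\emb Y,\quad H\emb Y,\quad Y\emb G-e\quad\Longrightarrow\quad\kappa(Y)\ge\kappa(X)+\eps n.
\end{equation}
If there is one, the user makes this remark for the first such $H$ in some fixed order.

Fix a deterministic reasoner, and a good system $G$ on which it is not lucky. Suppose that its dialogue with $\mathsf U_G$ has length at most $T$. We claim that its dialogue with $\mathsf U_{G,e}$ has length greater than $T$ for at least $\eps n$ edges $e$.

In the dialogue with $\mathsf U_G$, the current graph is always admissible. At the end it is therefore isomorphic to $G$. Choosing embeddings backwards, we realise the successive current graphs as a chain
\[
\emptyset=Z_0\subsetneq Z_1\subsetneq\dots\subsetneq Z_N=G.
\]
We have $Z_{i+1}\in\mathcal Y(Z_i)$ and the reasoner is not lucky, so $\kappa(Z_{i+1})<\kappa(Z_i)+\eps n$. With $m_i=|G\setminus Z_i|$, Lemma~\ref{lem:deficit} gives
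\begin{equation}\label{eq:steps}
m_i-m_{i+1}<\eps n+2m_i/d.
\end{equation}
Let $X_0$ be the first member of the chain for which $m=|G\setminus X_0|\le n/d$. By \eqref{eq:steps}, $m>(1-2/d)n/d-\eps n\ge n/(2d)$. Again by \eqref{eq:steps}, each later step adds fewer than $\eps n+2m/d\le m/(100\lambda)$ edges. Let $X_1$ be the first member with $|X_1\setminus X_0|\ge m/(100\lambda)$. Then $|X_1\setminus X_0|\le m/(50\lambda)$, and Lemma~\ref{lem:trap} applies.

Take any of the edges $e$ that it provides, with the corresponding $H$. Let $Z_l$ be the first member of the chain containing $e$, and put $X=Z_{l-1}$. Then $X_0\subseteq X\subseteq X_1$ and $X\subseteq G-e$. Every proposal before $Z_l$ either embeds into $X$ or does not embed into $G$. Hence the dialogues with $\mathsf U_G$ and $\mathsf U_{G,e}$ agree until $Z_l$ is proposed. Since $Z_l\supseteq X_0+e$, part (a) shows that this is the exceptional turn of $\mathsf U_{G,e}$.

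In this turn $(H,pos)$ is permitted. Indeed, $H\subseteq Z_l$, and $H\emb G-e$ by (b). The latter also shows that $H$ is not isomorphic to a rejected proposal. It is not isomorphic to an accepted one either, because $H\emb X$ would contradict (c) for $Y=X$. By (c), $H$ satisfies \eqref{eq:remark}. So the user does make a remark satisfying \eqref{eq:remark}.

Suppose that this dialogue has length at most $T$. Let $Y$ be the first proposal after the remark that embeds into $G-e$. It exists, because the proposal of the final turn is the target. The current graph is still $X$ when $Y$ is proposed, so $Y\in\mathcal Y(X)$. As $Y$ is admissible, both $X$ and the graph in the remark embed into it. By \eqref{eq:remark}, the reasoner is lucky on $G$. This contradiction proves the claim.

Now choose a random full system $G$. Take the user $\mathsf U_G$ with probability $1/2$, and otherwise take $\mathsf U_{G,e}$ for a uniformly random $e\in G$. For any deterministic reasoner, Lemmata \ref{lem:good} and \ref{lem:lucky} show that, with probability at least $1/2$, $G$ is good and the reasoner is not lucky on it. By the claim, the length then exceeds $T$ with conditional probability at least $\min\{1/2,\eps/(2d)\}$. So it exceeds $T$ with probability at least $\eps/(4d)$.

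By averaging, for every randomised reasoner there is one of these users against whom the length exceeds $T$ with probability at least $\eps/(4d)$. The theorem follows for a sufficiently small $\gamma$.
\end{proof}

\begin{remark}
To obtain halting, \cite{motoura} requires each answer to contain an FB on a graph with a bounded number of literals. Imposing this constraint with bound $s+1$ does not shorten our dialogues. Whenever a proposal has more than $s+1$ literals, let the user add a negative FB on a subgraph with exactly $s+1$ literals, chosen as a fixed function of the proposal. This FB is true for all our targets, and it is new because the proposal is admissible. It can be reproduced when the dialogue is replayed in Lemma~\ref{lem:lucky}. The proof therefore goes through with these additional negative remarks.\hfill$\dashv$
\end{remark}

\subsection{Ablation Studies: Exhaustive Users and Non-Binding Remarks}
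By Corollary~\ref{cor:upper}, the remark in Theorem~\ref{thm:lower} has to be positive, and its size has to grow with $s$. We show that two further features are necessary: the user leaves something unsaid, and the remark binds the reasoner.

A user is \emph{exhaustive} if each answer contains every permitted FB. In the \emph{relaxed protocol}, presented graphs must satisfy all verdicts and all negative remarks, but may violate positive remarks. A relaxed dialogue still ends when only one hypothesis graph is admissible in the original sense.

\begin{proposition}\label{prop:ablation}
For targets of size at most $s$, there is a reasoner that finishes in $O(s^{r+1})$ turns
\begin{enumerate}
\item in the simple protocol with the exhaustive user;
\item in the relaxed protocol with any user who gives the verdict in each turn.
\end{enumerate}
\end{proposition}
\begin{proof}
The reasoner maintains a graph $X$, initially empty. Before each turn, it replaces $X$ by an extension that has received positive feedback, for as long as there is one. Thus $X$ embeds into every admissible graph.

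In a non-final turn, some admissible graph $Y$ is not isomorphic to $X$, so some extension $X'$ of $X$ embeds into $Y$. The graph $X'$ has received no negative feedback, since $Y$ is admissible. It has received no positive feedback, by the choice of $X$.

In the first case, the reasoner presents $Y$ and another admissible graph. The exhaustive user then gives an FB on $X'$.

In the second case, the reasoner proposes $X'$ itself, and presents it with an admissible graph not isomorphic to it. If $X'$ is accepted, the reasoner replaces $X$ by $X'$ before making any other replacement. All accepted proposals then embed into $X$. Together with $X\emb X'\emb Y$, this shows that each proposal is legal in the relaxed protocol.

In both cases, each turn points out a new extension of $X$. Since $X\emb G_t$, it takes at most $s+1$ values. The length is therefore at most $(s+1)q(s)$.
\end{proof}

\section{Conclusion and Future Work}
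\paragraph{Conclusion}
We have studied simple dialogues towards one hypothesis graph, with a user who gives a verdict in every turn. Verdicts alone lead to the target in polynomially many turns. Under (T), one additional true remark raises the optimal worst-case length to $2^{\Theta(s\log s)}$. The cause is the requirement that candidates contain everything the user has confirmed. A polynomial bound can be restored by bounding the size of positive remarks, or by letting the reasoner record them without having to satisfy them at once.

\paragraph{Future Work}
Two questions remain open.
\begin{enumerate}
\item Our construction needs a third argument, so that colours are variables and can be exchanged. We do not know whether one remark has the same effect when all predicates are at most binary.
\item Our user confirms a correct part of the rejected proposal, but not a largest one. We do not know whether polynomially many turns suffice if every positive remark must be a correct subgraph of the proposal of maximum size.
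\end{enumerate}

\end{document}
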